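# The Memory Cost of Ouroboros: Trading Stored Weights for Recomputation in Delayed Backpropagation

Claude

*Autonomous unpublished manuscript*

## Abstract

Model parallelism is used when a network does not fit on one device, so its own memory overhead matters. The Ouroboros algorithm updates each module with a gradient taken at weights that are $\tau$ iterations old, and relies on recomputation to keep this overhead negligible. We determine how much memory recomputation can save. The setting is constant-stepsize SGD, black-box access to the module, bounded $L$-Lipschitz sample gradients, a stepsize $\gamma\le 1/L$, and a sufficiently large dimension and horizon. With $q$ recomputations per iteration, applying the delayed gradient to relative accuracy $\varepsilon$ requires, in the worst case,
$$(\tau+1)\log\frac1\varepsilon-q\tau\log\frac1{\gamma L}-O\big(\tau(q+\log\tau)\big)$$
bits per weight, even if inputs and dropout seeds are stored for free. We give an algorithm that attains this exchange rate. For $\varepsilon=(\gamma L)^\alpha$ and $\gamma L\to0$, the optimal memory has a threshold at $q=\alpha$. Below it, the leading term is linear in the delay. At or above it, for sufficiently large delay, the leading term is independent of the delay, and we find it exactly.

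## 1 Introduction

Backpropagation visits the modules of a network in sequence, which leaves devices idle when the modules are placed on different GPUs. Delayed gradients remove this dependence [2]. Yang et al. [1] extend the approach to Transformer language models with tied embeddings. In their Ouroboros algorithm, module $k$ of $K$ applies a gradient that is $\tau=K-k$ iterations old.

Two claims of [1] concern us. The first is a convergence theorem, for an update in which each gradient is evaluated at the weights used in its forward pass. The second is that the extra memory is negligible, because a module stores only its input and a dropout seed and recomputes the rest. This account of memory omits the old weights. Keeping them, as PipeDream does [3], takes $K$ versions of the first module. For modules of equal size, that is as much as the entire network.

It is not obvious that the old weights must be kept. The stored inputs and seeds make past backward passes repeatable, so a module can try to recompute its own history. It can also compress that history, or estimate it from running averages [4, 5]. We ask what any combination of these methods can achieve.

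We consider constant-stepsize SGD with bounded, $L$-Lipschitz sample gradients and $\gamma L\le1$. The module has $d$ weights and may make $q$ black-box recomputations per iteration; Ouroboros makes one. Write $p=\log(1/\varepsilon)$ for the required number of bits of accuracy, and $\lambda=\log(1/(\gamma L))$. Our lower bounds need $d\ge p+1$ and a horizon of order $q\tau^2$. Our contributions are as follows.

(*i*) Every implementation needs $p+\tau(p-q\lambda)-O(\tau(q+\log\tau))$ bits per weight on some data sequence. For fixed $q$, $\tau$ and $\gamma L$, storing all $\tau+1$ versions is therefore asymptotically optimal as $\varepsilon\to0$. With $p-\lambda$ in place of $p$, the bound holds even when all samples are identical.

(*ii*) We give two algorithms that recompute old weights. When $\gamma L\tau\le1/3$, the first stores $2q+1$ vectors and has error $3(\gamma L\tau)^q$. The second, which is not computationally efficient, matches the term $\tau(p-q\lambda)$.

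(*iii*) For $\varepsilon=(\gamma L)^\alpha$ and $\gamma L\to0$, we find the exact leading term of the optimal memory in two cases: $q=1$, and $q\ge\alpha$ with $\tau>(\lceil\alpha\rceil-1)(q+1)$. For $1<q<\alpha$, our leading terms differ by $\lambda q(q-1)/2$ bits per weight, independently of the delay and the accuracy.

These results concern the cost of executing the update analyzed in [1]. They are not lower bounds for finding a stationary point by other means.

## 2 Preliminary and Related Works

Logarithms are in base 2, norms are Euclidean, and $a_+=\max\{a,0\}$. The letter $C$ denotes an absolute constant that may change between occurrences.

### 2.1 Delayed Gradients and Recomputation

Fix a module with delay $\tau\ge1$ and weights in $\mathbb R^d$, excluding the shared embedding. The *record* of sample $s$ consists of the module's input, its dropout seed, and the error gradient $\delta_s$ received from the next module. Let $F_s(w)$ be the module's output with that input and seed, and set
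$$g_s(w)=\nabla_w\langle\delta_s,F_s(w)\rangle .$$
A *replay* evaluates $F_s$ and $g_s$ at one chosen point. We take the incoming error gradients as given. With a constant stepsize, equation (8) and Algorithm 1 of [1] give the update
$$x_{t+1}=x_t-\gamma\,g_{t-\tau}(x_{t-\tau}),\tag{1}$$
where $x_t=0$ for $t\le0$ and $g_s=0$ for $s<0$.

**Definition 1.** Let $q\ge1$ be an integer. An *$(S,q)$-implementation* starts iteration $t$ with a state of $S$ bits, which determines its weights $x_t$. It runs the forward pass $F_t(x_t)$, makes at most $q$ adaptively chosen replays, and writes its next state. Records, the iteration counter, random coins, computation, and workspace within an iteration are free.

The state is an arbitrary bit string, so the definition covers quantization, sketching and weight prediction. Our lower bounds allow any record to be replayed at any time. Our algorithms replay only records $t-q\tau,\dots,t-\tau$ at iteration $t$, all of which are available by then.

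### 2.2 Memory in Model-Parallel Training

Activation checkpointing [6] recomputes activations at given weights. Features Replay [7] recomputes them at the current weights. PipeMare [4] and LayerPipe2 [5] estimate old weights from moving averages, and so have $q=1$ in our terms. Other methods change the schedule or the update to limit the mismatch between passes [8, 9]. Ilin and Richtárik [10] prove convergence for a randomized model of PipeDream with stored weights.

The lower bounds for delayed and pipelined optimization in [11, 12] count iterations or time. Marsden et al. [13] prove memory lower bounds for nonsmooth convex optimization without delays. We know of no earlier memory lower bound for update (1) that allows recomputation.

We use three ideas from elsewhere. Advancing shifted copies of a delay equation instead of storing its history is due to Bellman [14]; we truncate his cascade and resynchronize it. Coding with side information by graph coloring is due to Witsenhausen [15]. Charging memory for what can be read off a machine's queries follows the pebbling arguments of Dwork, Naor and Wee [16]. Their oracle is a random function. Ours must be a Lipschitz gradient, for which an approximate query necessarily returns an approximate answer. Measuring this leakage is the main task in our proof.

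## 3 Recomputing the Weights of a Module

To advance $x_t$, update (1) needs $x_{t-\tau}$. A second copy of the weights can follow $\tau$ iterations behind. To advance, that copy needs $x_{t-2\tau}$, and so on. An error in one copy reaches the copy ahead of it only after multiplication by $\gamma L$. Distant copies can therefore be inaccurate, and the chain can be cut off.

> **Algorithm 1: Replay Cascade**
>
> **Require:** stepsize $\gamma$; vectors $y_0,\dots,y_q$ and $q$ checkpoints, all zero.
>
> For $t=0,1,\dots,T-1$, with $x_t=y_0$:
> 1. If $\tau$ divides $t$, the checkpoints are $x_{t-\tau},\dots,x_{t-q\tau}$. Set $y_i\leftarrow x_{t-i\tau}$ for $1\le i\le q$, and replace the oldest checkpoint by $x_t$.
> 2. For $i=0,1,\dots,q-1$ in this order, set $y_i\leftarrow y_i-\gamma\,g_{t-(i+1)\tau}(y_{i+1})$.

**Memory Consumption.** Algorithm 1 stores $2q+1$ weight vectors, whatever the delay. It keeps records for $q\tau$ iterations rather than $\tau$, so it is useful when records are small compared with the weights. Algorithm 2, in Appendix A, reaches any accuracy by also storing the low-order digits that the cascade cannot recover.

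## 4 Memory Analysis

We now state the guarantees and the lower bounds. All proofs are in Appendix B.

**Assumption 1 (Lipschitz sample gradients).** For all $s,w,w'$, $\|g_s(w)-g_s(w')\|\le L\|w-w'\|$.

**Assumption 2 (Bounded sample gradients).** For all $s,w$, $\|g_s(w)\|^2\le M$.

In [1], smoothness is assumed only for the average loss. Requiring it of every sample strengthens our lower bounds, and Remark 2 shows that the upper bounds need it.

**Definition 2.** An implementation is *$\varepsilon$-accurate for $T$ iterations* if, on every sequence of records satisfying Assumptions 1 and 2, with probability at least $1/2$,
$$\|x_{t+1}-x_t+\gamma g_{t-\tau}(x_{t-\tau})\|\le\varepsilon\gamma\sqrt M\qquad\text{for all }0\le t<T.\tag{2}$$

We call the left-hand side of (2) the *residual*. From now on we measure weights in units of $\gamma\sqrt M$ and gradients in units of $\sqrt M$. The stepsize and the gradient bound become 1, and the Lipschitz constant becomes $\eta=\gamma L$. We assume $\varepsilon,\eta\in(0,1]$ and put
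$$p=\log\frac1\varepsilon,\qquad\lambda=\log\frac1\eta,\qquad N=(q\tau+1)(\tau+1),\qquad T_0=N+\tau .$$

**Theorem 1.** *Under Assumptions 1 and 2, let $\rho=\eta\tau\le1/3$. Algorithm 1 is $3\rho^q$-accurate for any number of iterations, even if each vector update is rounded with error up to $\rho^q/4$.*

For the lower bounds we construct losses on which a query correct to $j$ binary digits reveals only about $j+\lambda$ digits of the gradient.

Fix a smooth radial function $\psi$ that equals 1 for $\|z\|\le2$ and 0 for $\|z\|\ge3$, with a profile independent of $d$. There is an absolute $C_0\ge1$ such that $z\mapsto\langle b,z\rangle\psi(z/r)$ has gradient norm at most $C_0\|b\|$ and Hessian norm at most $C_0\|b\|/r$. Set
$$\theta=\frac1{2C_0},\qquad r_j=\theta2^{-j},\qquad\Lambda_j=\frac{r_j}{\sqrt d}\,\mathbb Z^d .$$
Let $[w]_j$ be $w$ rounded down coordinatewise to $\Lambda_j$. Then $\|w-[w]_j\|\le r_j$, and $[[w]_j]_i=[w]_i$ for $i\le j$.

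Fix integers $m,h\ge1$. An instance of the family $\mathcal H(m,h)$ is a choice of $N$ points $w_{\tau+1},\dots,w_{T_0}$ in $\Lambda_m\cap[0,\theta/\sqrt d)^d$. There are $2^{dmN}$ instances. Put $w_v=0$ for $v\le\tau$. For $0\le s<N$, define
$$u_s^j=[w_{s+\tau}]_j-[w_{s+\tau+1}]_j,\qquad b_s^j=u_s^{j+h}-u_s^{j+h-1},$$
$$f_s(w)=\langle u_s^h,w\rangle\,\psi(2^{-h}w)+\sum_{j=1}^m\big\langle b_s^j,\,w-[w_s]_j\big\rangle\,\psi\Big(\frac{w-[w_s]_j}{r_j}\Big).\tag{3}$$
Let $f_s=0$ for $s\ge N$. On input $s$ the module outputs the scalar $f_s(w)$, which the later modules pass on as the loss. Thus $\delta_s=1$ and $g_s=\nabla f_s$.

**Lemma 1.** *For $0\le s<N$, the function $f_s$ is smooth, vanishes for $\|w\|\ge3\cdot2^h$, and satisfies $\|\nabla f_s\|\le1$ and $\|\nabla^2f_s\|\le4C_02^{-h}$. If $\|w-w_s\|<r_m$, then $\nabla f_s(w)=w_{s+\tau}-w_{s+\tau+1}$.*

The chosen points are therefore the exact trajectory of (1). The next lemma turns the ability to follow this trajectory into a count of connected components.

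For $0\le n\le\tau$, a *query profile* is a set $Q\subseteq\{0,\dots,N-1\}$ with $|Q|\le nq$, together with levels $J:Q\to\{0,\dots,m\}$. For $1\le j\le m$, it determines the following objects.

- The graph $P_j$ has vertices $\tau,\dots,T_0$. It has an edge $\{s+\tau,s+\tau+1\}$ for each $s\in Q$ with $J(s)+h\ge j$.
- A vertex $v$ is *$j$-marked* if $N\le v\le N+n$, or if $v\in Q$ and $J(v)\ge j$.
- The number $c_j$ counts the components of $P_j$ that contain a $j$-marked vertex and do not contain $\tau$.

**Lemma 2.** *Let $d\ge m+\log N$. Suppose a randomized machine holds $S$ bits at time $N$, depending arbitrarily on the instance. From then on it accesses the instance only through at most $q$ value-and-gradient queries to $f_0,\dots,f_{N-1}$ per iteration. Suppose that on every instance of $\mathcal H(m,h)$, with probability at least $1/2$, its weights satisfy $\|x_v-w_v\|<r_m$ for all $N\le v\le T_0$. Then for each $0\le n\le\tau$ there is a query profile with*
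$$\frac Sd\ \ge\ \sum_{j=1}^mc_j-Cq(n+1).$$

### 4.1 Few Replays

A replay gains only about $\lambda$ digits beyond those needed to pose it. Summing over $\tau$ iterations gives our main lower bound.

**Theorem 2.** *Let $d\ge p$ and $T\ge T_0$. Every $(S,q)$-implementation that is $\varepsilon$-accurate for $T$ iterations satisfies*
$$\frac Sd\ \ge\ p+\tau(p-q\lambda)-C\tau(q+\log\tau).$$

**Remark 1.** Fix $K$, $q$ and $\eta$, and let $\varepsilon\to0$ with $d\ge p$. The first module of Ouroboros then needs $(1-o(1))Kdp$ bits. This is the size of $K$ such modules at $p$ bits per weight. In the black-box model, the exact update and the negligible-memory claim of [1] cannot both hold in general.

**Remark 2.** Suppose that only the average loss is required to be smooth. Take the instances used for $\eta=1$, and append the losses $-f_s$ to the data set after position $T_0$. The average loss is then zero, and a query to $-f_s$ is a query to $f_s$. So Theorem 2 holds with $\lambda=0$ for every stepsize.

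Theorem 2 uses a fixed data order. The next result covers independent sampling and full-batch training, at a cost of $\lambda$ bits of accuracy.

**Theorem 3.** *Let $d\ge\max\{2,p+1\}$ and $T\ge T_0+\tau+1$. Suppose an $(S,q)$-implementation is required to be $\varepsilon$-accurate only when all samples have the same loss $f$, which attains its minimum and whose gradient satisfies Assumptions 1 and 2. Then*
$$\frac S{d-1}\ \ge\ (\tau+1)(p-\lambda)-q\tau\lambda-C\tau(q+\log\tau).$$

### 4.2 Many Replays

When $q\lambda\ge p$, Theorem 2 forces at most one copy of the weights. The next theorem shows that the memory of a whole cascade, with precisions $p,\ p-\lambda,\ p-2\lambda,\dots$, is still necessary.

**Theorem 4.** *Let $\varepsilon,\eta<1$, $d\ge p$, $T\ge T_0$ and $A=\lceil p/\lambda\rceil$. If $\tau>(A-1)(q+1)$, then every $(S,q)$-implementation that is $\varepsilon$-accurate for $T$ iterations satisfies*
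$$\frac Sd\ \ge\ \sum_{i\ge0}(p-i\lambda)_+-CA(A+q+\log\tau).$$

### 4.3 Optimal Memory

One algorithm complements both Theorem 2 and Theorem 4.

**Theorem 5.** *Under Assumptions 1 and 2, Algorithm 2 is a deterministic $(S,q)$-implementation that is $\varepsilon$-accurate for $T$ iterations, with*
$$\frac Sd\ \le\ p+\tau(p-q\lambda)_++\sum_{i=1}^q\big(\min\{p,q\lambda\}-i\lambda\big)_++Cq(\tau+q)+\log T .$$

Let $S^*$ be the least $S$ for which an $\varepsilon$-accurate $(S,q)$-implementation exists. Dividing the bounds of Theorems 2, 4 and 5 by $\lambda$ gives the following.

**Corollary 1.** *Fix $\tau$, $q$, $T\ge T_0$ and a real $\alpha>0$. Let $\eta\to0$ with $\varepsilon=\eta^\alpha$ and $d\ge p$.*

*(a) If $q\le\alpha$, then*
$$\alpha+\tau(\alpha-q)-o(1)\ \le\ \frac{S^*}{d\lambda}\ \le\ \alpha+\tau(\alpha-q)+\frac{q(q-1)}2+o(1).$$

*(b) If $q\ge\alpha$ and $\tau>(\lceil\alpha\rceil-1)(q+1)$, then*
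$$\frac{S^*}{d\lambda}\ \longrightarrow\ \sum_{i\ge0}(\alpha-i)_+ .$$
*For integer $\alpha$, this limit is $\alpha(\alpha+1)/2$.*

Table 1 illustrates the threshold for $\alpha=3$.

| Replays per iteration | Leading term of $S^*/(d\lambda)$ |
|---|---|
| $q=1$, as in Ouroboros | $2\tau+3$ |
| $q=2$ | between $\tau+3$ and $\tau+4$ |
| $3\le q<\tau/2-1$ | $6$ |

*Table 1: Optimal memory for accuracy $(\gamma L)^3$ as $\gamma L\to0$.*

## 5 Conclusions

We have shown how stored weights trade against black-box recomputation in the delayed update of Ouroboros. For smooth samples and small stepsizes, each replay provides one order of accuracy in $\gamma L$. Every further order costs memory proportional to the delay.

Two gaps remain in Corollary 1: the additive term $q(q-1)/2$ in part (a), and budgets too large for the condition in part (b). Our hard losses are designed functions, and we make no claim about the accuracy that a particular Transformer needs in practice.

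## A Algorithm

Both appendices use the following count. For $R\ge1$,
$$\text{a ball of radius }Rr_j\text{ contains at most }(CR)^d\text{ points of }\Lambda_j.\tag{4}$$
Indeed, the grid cells at these points are disjoint, have volume $(r_j/\sqrt d)^d$, and lie in a ball of radius $(R+1)r_j$. The unit ball has volume at most $(2\pi e/d)^{d/2}$.

By (4) and greedy coloring, $\Lambda_j$ can be colored with $C^d$ colors so that distinct points within distance $6\cdot2^{-j}$ have different colors. Fix such a coloring for each $j$. A point of $\Lambda_j$ is then determined by its color and any estimate within distance $3\cdot2^{-j}$.

For Algorithm 2, set
$$m=\lceil p\rceil,\qquad h=\lfloor\lambda\rfloor,\qquad m'=(m-h)_+,\qquad j_i=(\min\{m,qh\}-ih)_+\quad(1\le i\le q).$$
These numbers satisfy $j_q=0$, $\ j_{i+1}\le j_i\le j_{i+1}+h$, and $m'-j_1=(m-qh)_+$.

> **Algorithm 2: Replay Cascade + Stored Digits**
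>
> **State at iteration $t$**, initialized from $x_s=0$ for $s\le0$:
> - the weights $y_0=x_t\in\Lambda_m$;
> - the vectors $y_i=[x_{t-i\tau}]_{j_i}$ for $1\le i\le q$;
> - for $1\le i\le q$, the colors of $[x_s]_{j_i}$ for $t-i\tau<s\le t-(i-1)\tau$;
> - the digits $[x_s]_{m'}-[x_s]_{j_1}$ for $t-\tau\le s<t$.
>
> **Iteration $t$:**
> 1. Form $[x_{t-\tau}]_{m'}$ from $y_1$ and the stored digits. Set $x_{t+1}=\big[x_t-g_{t-\tau}([x_{t-\tau}]_{m'})\big]_m$.
> 2. Compute $z_i=y_i-g_{t-(i+1)\tau}(y_{i+1})$ for $1\le i<q$. Set $z_q=y_q$.
> 3. For $1\le i\le q$, replace $y_i$ by the point of $\Lambda_{j_i}$ within $3\cdot2^{-j_i}$ of $z_i$ that has the stored color of $[x_{t+1-i\tau}]_{j_i}$. Set $y_0=x_{t+1}$.
> 4. For $1\le i\le q$, store the color of $[y_{i-1}]_{j_i}$. Store the digits of $x_t$, and discard expired entries.

## B Proof

**Proof of Theorem 1.** Let $\kappa=\rho^q/4$ bound the rounding error, and fix a finite run. Let $E$ be its largest residual. Let $e_i$ be the largest value of $\eta\|y_i-x_{t-i\tau}\|$ at the start of line 2.

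The update of $y_0$ gives $E\le e_1+\kappa$. Each step of $x_t$ has length at most $1+\kappa$, and $y_q$ is reset every $\tau$ iterations. Hence $e_q\le\rho(1+\kappa)$.

For $1\le i<q$, compare the update of $y_i$ with the step from $x_{t-i\tau}$ to $x_{t+1-i\tau}$. Both use the same record, so they differ by at most $e_{i+1}+E+\kappa$. At most $\tau$ such differences accumulate between resets. Therefore
$$e_i\le\rho\,(e_{i+1}+E+\kappa).$$
Since $\sum_{i\ge1}\rho^i\le1/2$, unrolling gives
$$E\le\kappa+\rho^q(1+\kappa)+\tfrac12(E+\kappa).$$
Thus $E\le2\rho^q+4\kappa=3\rho^q$. $\square$

**Proof of Lemma 1.** Smoothness and the support bound are immediate from (3). We have $\|u_s^h\|\le\theta$. Each coordinate of $[w]_i-[w]_{i-1}$ is either $0$ or $r_i/\sqrt d$, so $\|b_s^j\|\le r_{j+h}=2^{-h}r_j$. Hence
$$\|\nabla f_s\|\le C_0\theta+C_0\sum_{j\ge1}r_{j+h}\le1 .$$

Put $D=\|w-w_s\|$. Since $\|w_s-[w_s]_j\|\le r_j$, the cutoff in the $j$th summand of (3) satisfies
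$$\text{it equals 1 near }w\text{ if }D<r_j,\qquad\text{and it equals 0 near }w\text{ if }D>4r_j.\tag{5}$$
At most three indices satisfy $r_j\le D\le4r_j$. Each contributes at most $C_02^{-h}$ to the Hessian norm, and so does the first term of (3). The other summands are locally affine. This proves the Hessian bound.

If $D<r_m$, then $\|w\|<1$ and every cutoff equals 1 near $w$. The gradient telescopes to $u_s^{m+h}=w_{s+\tau}-w_{s+\tau+1}$. $\square$

**Proof of Lemma 2.** We find a large class of instances and give each member a short description.

*Step 1: a class of instances.* Fix the coins so that the machine succeeds on at least half of the instances. Add dummy queries so that iterations $N,\dots,N+n-1$ make exactly $nq$ queries.

The *level* of a query $(s,w)$ is the largest $\ell\in\{1,\dots,m\}$ with $\|w-w_s\|\le4r_\ell$, or 0 if there is none. Classify the successful instances by the state at time $N$ and the list of the $nq$ pairs (sample, level). Since $N(m+1)\le2^d$, some class has at least
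$$2^{\,dmN-1-S-dnq}\tag{6}$$
members. Fix this class. The decoder knows its state and its list. Let $Q$ be the set of samples in the list, and let $J(s)$ be the largest level listed for $s$.

*Step 2: describing the answers.* For each $s\in Q$, let $\omega_s=\min\{m,J(s)+h\}$ and write down $u_s^{J(s)+h}=u_s^{\omega_s}$. This takes $d(\omega_s+1)$ bits.

The decoder now runs the machine. Suppose it reaches a query $(s,w)$ of level $\ell$, and put $k=(\ell-3)_+$. We supply three items.

- The point $[w_s]_\ell$. It is zero if $\ell=0$, and otherwise lies within $5r_\ell$ of the known point $w$. By (4), it costs $O(d)$ bits.
- The at most four vectors $u_s^{j+h}$ with $k\le j\le\ell$. Each lies in $\Lambda_{j+h}$, within $2r_{j+h}$ of the known vector $u_s^{J(s)+h}$. By (4), they cost $O(d)$ bits.
- The scalar $\beta=\sum_{j=1}^k\langle b_s^j,[w_s]_j\rangle$. It is an integer multiple of $r_m^2/d$, and $|\beta|\le\theta^2$. It has at most $2d4^m+1$ possible values, so it costs $O(d)$ bits.

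These items determine $f_s$ near $w$. By (5), the summands with $j>\ell$ vanish there. The summands with $k<j\le\ell$ are given by the first two items. If $k=0$, the first term of (3) is given by the second item. If $k\ge1$, then $\|w-w_s\|\le4r_\ell<r_k$, so the first term and the summands with $j\le k$ add up to $\langle u_s^{k+h},\cdot\rangle-\beta$ near $w$.

The decoder can thus answer every query, and it obtains $x_N,\dots,x_{N+n}$. By (4), another $O(d)$ bits for each of these identify $w_N,\dots,w_{N+n}$. The description so far has length at most
$$d\sum_{s\in Q}\omega_s+Cdq(n+1).\tag{7}$$

*Step 3: describing the rest.* Form a weighted multigraph $G$ on $\{\tau,\dots,T_0\}$ with three kinds of edges:

- $\{s+\tau,s+\tau+1\}$, of weight $\omega_s$, for $s\in Q$;
- $\{\tau,v\}$, of weight $m$, for $N\le v\le N+n$;
- $\{\tau,v\}$, of weight $J(v)$, for $v\in Q$ with $v>\tau$.

This graph depends only on the class. Since $w_\tau=0$, the decoder knows $[w_v]_\omega-[w_{v'}]_\omega$ for every edge $\{v,v'\}$ of weight $\omega$.

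Fix a spanning forest of maximum total weight $W$. Root each tree, with $\tau$ as the root of its own tree. Write the point at every other root in $dm$ bits. If a vertex $v$ is joined to its parent by an edge of weight $\omega$, then the parent's point determines $[w_v]_\omega$, and $d(m-\omega)$ further bits determine $w_v$. There are $N$ vertices other than $\tau$, so this completes the description in $d(mN-W)$ bits.

*Step 4: comparing lengths.* The rank of a graph is its number of vertices minus its number of components. By Kruskal's algorithm,
$$W=\sum_{j=1}^m\operatorname{rank}(G_{\ge j}),$$
where $G_{\ge j}$ keeps the edges of weight at least $j$. This graph is the forest $P_j$ with every $j$-marked vertex joined to $\tau$. Its rank is therefore the number of edges of $P_j$ plus $c_j$. Summing over $j$ gives
$$W=\sum_{s\in Q}\omega_s+\sum_{j=1}^mc_j .$$
Together with (7), each member of the class has a distinct description of at most $d\big(mN-\sum_jc_j+Cq(n+1)\big)$ bits. Comparison with (6) proves the lemma. $\square$

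**Proof of Theorem 2.** *Step 1: counting components.* Apply Lemma 2 with $n=\tau$. Split $\{0,\dots,N-1\}$ into $q\tau+1$ blocks of $\tau+1$ consecutive integers. Some block $\{a-\tau-1,\dots,a-1\}$ misses $Q$, where $\tau<a\le N$.

The edge $\{a-1,a\}$ is then absent from every $P_j$. So $\{a,\dots,T_0\}$ is a union of components, none of which contains $\tau$. Every edge within this set comes from a sample $s\in Q$ with $s\ge a-\tau$, and hence with $s\ge a$.

For any integer $j$, let $n_j$ count the samples $s\in Q$ with $s\ge a$ and $J(s)\ge j$. For $1\le j\le m$, the set $\{a,\dots,T_0\}$ contains $\tau+1+n_j$ vertices that are $j$-marked, and $n_{j-h}$ edges of $P_j$. Adding an edge lowers the number of components containing a marked vertex by at most one. Hence
$$c_j\ge\tau+1+n_j-n_{j-h}.$$
The differences telescope:
$$\sum_{j=1}^m(n_{j-h}-n_j)=\sum_{j=1-h}^0n_j-\sum_{j=m-h+1}^mn_j\le h|Q|\le q\tau h .$$
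So every machine satisfying the hypotheses of Lemma 2 has
$$\frac Sd\ge(\tau+1)m-q\tau h-Cq\tau.\tag{8}$$

*Step 2: choosing parameters.* Let $h=\lceil\lambda+\log(4C_0)\rceil$, and let $m$ be the largest integer with $r_m>T_0\varepsilon$. Then
$$p-\log T_0-C\le m\le p-\log T_0,\qquad\log T_0\le\log q+2\log\tau+C.\tag{9}$$
If $m<1$, the claimed lower bound is nonpositive for a large enough $C$. Assume $m\ge1$. By Lemma 1, every instance of $\mathcal H(m,h)$ satisfies Assumptions 1 and 2.

Whenever (2) holds, we have $\|x_t-w_t\|\le t\varepsilon$ for $0\le t\le T_0$. This follows by induction. For $t<\tau$, the prescribed step is zero. For $t\ge\tau$, the induction hypothesis places $x_{t-\tau}$ at distance less than $r_m$ from $w_{t-\tau}$. By Lemma 1, the prescribed step is then exactly $w_{t+1}-w_t$.

The forward passes at iterations $t\ge N$ reveal nothing, because $f_t=0$. Also $d\ge p\ge m+\log N$. The hypotheses of Lemma 2 therefore hold, and (8) and (9) give the theorem. $\square$

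**Proof of Theorem 3.** We use one coordinate as a clock that selects the sample.

Take $\mathcal H(m,h)$ in dimension $d-1$. Set $h=\lceil\lambda\rceil+C_1$ for a large absolute integer $C_1$, and put $\mu=2^{-h}$ and $T_1=T_0+\tau+1$. Let $m$ be the largest integer with $\mu r_m>T_1\varepsilon$. Then
$$p-\lambda-\log T_1-C\le m\le p-\log T_1 .$$
As before, the claim is trivial unless $m\ge1$.

Let $\tilde f_s(w)=\mu^2f_s(w/\mu)$. Lemma 1 implies $|f_s|\le3\cdot2^h$. Hence the value, gradient and Hessian of $\tilde f_s$ are all bounded by $4C_0\mu$.

Fix a smooth $\chi$ that equals 1 on $[-1/4,1/4]$ and is supported in $(-1/2,1/2)$. Choose a smooth $\varphi:\mathbb R\to\mathbb R$ that tends to $+\infty$ at both ends, with $|\varphi'|\le1/2$, $|\varphi''|\le\eta/2$, and $\varphi'=-1/2$ on $[-1,T_1]$. Define
$$f(\xi,w)=\varphi(\xi)+\sum_{s=0}^{N-1}\chi(2\xi-s-1)\,\tilde f_s(w).$$
The summands have disjoint compact supports. So $f$ attains its minimum, and the sum has gradient and Hessian of norm $O(\mu)$. For large enough $C_1$, we get $\|\nabla f\|\le1$ and $\|\nabla^2f\|\le\eta$.

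For $0\le t\le T_1$, put $X_t=\big((t-\tau)_+/2,\ \mu w_{t-\tau-1}\big)$. On the open ball of radius $\mu r_m\le1/8$ about $X_t$, the gradient of $f$ is constant in the following cases:
$$\nabla f=\begin{cases}(-1/2,\ 0),&0\le t\le\tau,\\ \big(-1/2,\ \mu(w_{s+\tau}-w_{s+\tau+1})\big),&t=s+\tau+1,\ \ 0\le s<N.\end{cases}$$
In both cases it equals $X_{t+\tau}-X_{t+\tau+1}$. The induction in the preceding proof shows that, whenever (2) holds, the implementation stays within $T_1\varepsilon<\mu r_m$ of $X_t$. Its last $d-1$ coordinates at time $v+\tau+1$, divided by $\mu$, are then at distance less than $r_m$ from $w_v$.

Each replay of $f$ can be answered with at most one query to some $f_s$. On a successful run, the forward passes at times $N+\tau+1\le t<T_1$ have $2\xi>N+1/2$. They return $\varphi(\xi)$ and need no query. Shifting time by $\tau+1$ thus gives a machine satisfying the hypotheses of Lemma 2. Inequality (8), in dimension $d-1$, proves the theorem. $\square$

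**Proof of Theorem 4.** Choose $m$ and $h$ as in Step 2 of the proof of Theorem 2. If $m<1$, the claim follows from (9), because $\sum_i(p-i\lambda)_+\le Ap$. Otherwise let $\nu=\lceil m/h\rceil\le A$, and apply Lemma 2 with $n=\nu-1$. By hypothesis, $n(q+1)<\tau$. In particular, $\nu\le\tau$.

*Step 1: separating the graph.* The integers $N+n,\dots,N+\tau-1$ have $\tau-n>nq$ distinct residues modulo $\tau$. So one of them, say $z$, is congruent to no element of $Q$. Define zones
$$Z_i=\{v:\ z-(i+1)\tau<v\le z-i\tau\},\qquad0\le i<\nu .$$
Since $N\ge(\tau+1)^2$, the zones lie in $\{\tau+1,\dots,T_0\}$. The zone $Z_0$ contains $N,\dots,N+n$. An edge leaving a zone would come from a sample congruent to $z$, so no $P_j$ has such an edge.

Let $c_{j,i}$ count the components of $P_j$ within $Z_i$ that contain a $j$-marked vertex. Then $c_j\ge\sum_ic_{j,i}$.

*Step 2: summing along a diagonal.* Fix $j\in\{1,\dots,m\}$ and put $I=\lceil j/h\rceil\le\nu$. We claim that
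$$\sum_{i=0}^{I-1}c_{j-ih,\,i}\ge I.\tag{10}$$
For $0\le i<I$, let $a_i$ count the $(j-ih)$-marked vertices in $Z_i$. Note that $a_0\ge n+1=\nu$. If every $a_i$ is positive, each term in (10) is at least 1.

Otherwise, let $i^*$ be the first index with $a_{i^*}=0$. For $i<i^*$, an edge of $P_{j-ih}$ within $Z_i$ comes from a sample $s\in Q\cap Z_{i+1}$ with $J(s)\ge j-(i+1)h$. There are at most $a_{i+1}$ such samples. Hence $c_{j-ih,i}\ge a_i-a_{i+1}$. Summing over $i<i^*$ gives at least $a_0\ge I$, which proves (10).

*Step 3: conclusion.* Different values of $j$ use disjoint sets of pairs $(j-ih,i)$. Therefore
$$\sum_{j=1}^mc_j\ \ge\ \sum_{j=1}^m\lceil j/h\rceil\ =\ \sum_{i\ge0}(m-ih)_+ .$$
The sum $\sum_i(p-i\lambda)_+$ has $A$ nonzero terms. By (9) and $h\le\lambda+C$, each exceeds $(m-ih)_+$ by at most $\log T_0+CA$. Lemma 2 loses a further $Cq\nu\le CqA$. This proves the theorem. $\square$

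**Proof of Theorem 5.** We use the parameters of Appendix A. We show by induction that the state has the stated form and that every residual is at most $2r_m$.

Given a correct state, line 1 has residual at most
$$r_m+\eta\,r_{m'}\le r_m+2^{-h}r_{m'}\le2r_m\le\varepsilon .$$
In particular, every step has length at most 2.

For $1\le i<q$, put $s=t-i\tau$. The distance from $z_i$ to $[x_{s+1}]_{j_i}$ is bounded by the rounding error in $y_i$, the error in the replayed gradient, the residual at iteration $s$, and the final rounding error. So
$$\|z_i-[x_{s+1}]_{j_i}\|\le r_{j_i}+2^{-h}r_{j_{i+1}}+2r_m+r_{j_i}\le5r_{j_i}\le3\cdot2^{-j_i}.$$
For $s<0$ the residual is zero, and the same bound applies. For $i=q$ we have $j_q=0$, and the distance is at most $2+2r_0\le3$.

Line 3 therefore recovers every $[x_{t+1-i\tau}]_{j_i}$ exactly. Since the roundings are nested, line 4 stores the correct new colors. This completes the induction. Line 1 uses one replay, and line 2 uses $q-1$.

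It remains to count the bits of the state.

- Since $\|x_t\|\le2T$, the weights take $d(m+\log T+C)$ bits by (4).
- Each $y_i$ lies within $2\tau+1$ of $y_{i-1}$, so it takes $d(j_i+\log\tau+C)$ bits.
- The $q\tau$ colors take $Cdq\tau$ bits.
- The stored digits take $d\tau(m-qh)_+$ bits.

Finally, $m\le p+1$ and $h\ge\lambda-1$ give
$$(m-qh)_+\le(p-q\lambda)_++q+1,$$
$$j_i=\big(\min\{m-ih,\ (q-i)h\}\big)_+\le\big(\min\{p,q\lambda\}-i\lambda\big)_++i+1 .$$
Adding these bounds proves the theorem. $\square$
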